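# A Universal Learning Curve and the Optimal Stopping Time for Overparametrized Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decide when training should stop, one must know the test error to the precision of the statistical error, over long times. We obtain such a description for gradient flow on both layers of a network of width $m\ge 2$, fitted to $n$ noisy samples of a single neuron in dimension $d$, from a symmetric mean field initialization. For $d$ and $n/d$ large, with $n\le d^{1+c}$, we prove that: $(i)$ At times of order $\sqrt{n/d}$, the neurons stop merging and are pulled apart by the label noise; $(ii)$ Train and test error follow explicit Bessel-function curves, in which activation and width enter only through scale factors; $(iii)$ The test error is smallest at $t\approx 0.815\,\sqrt{n/d}\,/(\tau\|\sigma''\|_{L^2})$ for every width, where $\tau$ is the noise level; $(iv)$ The benefit of early stopping disappears at a sharp threshold in the mismatch between teacher and student.

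## 1 Introduction

A network trained on noisy labels first improves on test data and may later deteriorate. For linear and kernel models the training trajectory is explicit, and the turning point is well understood [YRC07, AKT19, BZ26]. Much less is known for networks that learn their features.

Montanari and Urbani [MU25] studied this problem for the model

$$f(x;\theta)=\frac1m\sum_{i=1}^m a_i\,\sigma(\langle w_i,x\rangle),\qquad a_i\in\mathbb R,\quad w_i\in\mathbb S^{d-1},\tag{1.1}$$

trained by the gradient flow

$$\dot\theta(t)=-m\,P_\theta\nabla\widehat{\mathscr R}_n(\theta(t)),\qquad \widehat{\mathscr R}_n(\theta)=\frac1{2n}\sum_{l=1}^n\big(y_l-f(x_l;\theta)\big)^2 .\tag{1.2}$$

Here $P_\theta$ projects onto the tangent space of the constraints, and time is normalized as in Section 3 of [MU25]. We denote the test error by $\mathscr R$.

Using dynamical mean field theory (DMFT) with $m\asymp n/d$, they predict that features are learned for $t=O(1)$ and that overfitting sets in for $t\gtrsim n/d$. In the long interval between these scales, both errors are close to the Bayes error. The best model along the trajectory lies in this interval, but it cannot be located at leading order. We ask what the interval looks like when the errors are magnified by a factor $n/d$.

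- **Q1.** Is there a dynamical regime hidden between feature learning and overfitting, and can it be solved?
- **Q2.** At what time does the test error turn around?
- **Q3.** At fixed $n$ and $d$, how much do redundant neurons cost, and how much of this cost does early stopping recover?

Existing results do not reach this combination of time scale and precision. The theorems of [MU25] bound the generalization error by $C(1+t)^2\sqrt{d/n}$, and justify the mean field limit [MMN18, CB18, BMZ24] up to times $(\log (n/d))^{1/3}$. Rigorous DMFT [CCM21, HI25] gives an implicit characterization on bounded time intervals.

It is known that redundant neurons slow convergence to a power law [RWR22, XD23]. The scale $\sqrt{n/d}$ appears in order-of-magnitude bounds for over-specified mixtures [DHK+20] and overparametrized matrix sensing [ZKHC24]. It also appears in the heuristic analysis of pure noise data in [MU25]. For quadratic activations, [MBB24] solve the population flow, and [MBB26] study overfitting at extensive width by DMFT. We know of no earlier closed form, heuristic or rigorous, for the optimal stopping time of (1.2).

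Section 2 states the learning curves and Section 3 deduces the optimal stopping time. Section 4 returns to the questions above. All proofs are in the appendices.

## 2 Main results: Learning curves at resolution $d/n$

The data are i.i.d. samples from the single-index model

$$y=\varphi(\langle u,x\rangle)+\varepsilon,\qquad x\sim\mathsf N(0,I_d),\quad \varepsilon\sim\mathsf N(0,\tau^2),$$

with $\|u\|=1$, $\tau>0$, and $\varepsilon$ independent of $x$. Let $(G,G_q)$ be standard Gaussians with correlation $q$. We make three assumptions.

- **A1.** $\sigma\in C^3(\mathbb R)$ and its first three derivatives are bounded, $\mathbb E\sigma(G)=0$, and $\mathbb E[G\sigma(G)]\neq0$.
- **A2.** $a_i(0)=a_0>0$ for all $i$. The $w_i(0)$ are i.i.d. uniform on $\mathbb S^{d-1}$ and independent of the data.
- **A3.** $d\to\infty$ and $n/d\to\infty$, with $n\le d^{1+c_0}$ and $2\le m\le\exp(d^{1/5})$.

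The constant $c_0>0$ is supplied by the theorems. The width may be fixed or diverge, and $n/d$ may grow arbitrarily slowly.

Set $h(q)=\mathbb E[\sigma(G)\sigma(G_q)]=\sum_{k\ge1}s_k^2q^k$ and $h_j=h^{(j)}(1)=\mathbb E[\sigma^{(j)}(G)^2]$. Define

$$V=h_2+h_1-\frac{h_1^2}{h_0},\qquad \Lambda_m=\frac{4h_2}{V+2h_2/(m-1)} .\tag{2.1}$$

The ratio $V/h_0$ is the variance of the degree $k$ under the weights $s_k^2/h_0$. It is positive, because $s_1\ne0$ and $\sigma$ is not linear.

The rescaled time and the time horizon are

$$s=4\tau\sqrt{h_2\,d/n}\;\,t,\qquad T_n=\sqrt{(n/d)\log d}.\tag{2.2}$$

With $I_k$ the modified Bessel functions, and for $\nu\in\mathbb R$, let

$$M(s)=\frac2\pi\int_{-1}^1e^{sx}\sqrt{1-x^2}\,{\rm d}x=\frac{2I_1(s)}{s},\qquad \psi=\frac{M'}{M}=\frac{I_2}{I_1},\qquad B_\nu(s)=\frac{e^{\nu s}M(s)}{\int_0^se^{\nu r}M(r)\,{\rm d}r}.\tag{2.3}$$

We measure errors relative to the single neuron $f_0(x)=\sigma(\langle u,x\rangle)$.

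### 2.1 Technique

*Step 1:* We show that the neurons stay statistically symmetric up to time $T_n$. Two trajectories separate at a rate bounded by the residual, a property of the square loss used in related forms in [RK21, GWB25]. The flow is therefore Lipschitz in its initialization, and exchangeability together with concentration yields symmetry.

*Step 2:* We show that the neurons gather around $u$, and that their displacements from the barycenter then obey a linear equation with a scalar feedback. The matrix in this equation is the splitting matrix of [FA00, LWW19], evaluated on the label noise. Its spectrum is semicircular. The equation can then be solved as for the spherical Sherrington–Kirkpatrick model [CD95, BDG01], which is the source of the Bessel functions.

*Step 3:* For $s\gg1$ we no longer track the trajectory. The train error is by then nearly minimal among nearby symmetric configurations, and its monotonicity fixes the spread of the neurons.

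We work throughout with the network (1.1) itself, without a Gaussian surrogate.

### 2.2 Training on data from a matched teacher

We begin with $\varphi=\sigma$, the case for which [MU25] analyze long times. Here $\mathscr R(f_0)=\tau^2/2$ is the Bayes error. Write $B=B_0$.

**Theorem 1.** *Let $\varphi=\sigma$. There is $c_0=c_0(\sigma,\tau,a_0)>0$ such that the following holds under A1–A3. For any $t_n\to\infty$, uniformly over $t\in[t_n,T_n]$ and $i\le m$,*

$$\mathscr R(\theta(t))-\mathscr R(f_0)=\frac{\tau^2d}{2n}\Big\{1+\Lambda_mB(s)^2\Big\}+o_P\Big(\frac dn+\frac1{t^2}\Big),\tag{2.4}$$

$$\widehat{\mathscr R}_n(\theta(t))-\widehat{\mathscr R}_n(f_0)=\frac{\tau^2d}{2n}\Big\{-1+\Lambda_m\big(B(s)^2-2\psi(s)B(s)\big)\Big\}+o_P\Big(\frac dn+\frac1{t^2}\Big),\tag{2.5}$$

$$\|w_i(t)-u\|^2=\frac{\tau\Lambda_m}{\sqrt{h_2}}\sqrt{\frac dn}\;B(s)+o_P\Big(\sqrt{\frac dn}+\frac1t\Big).\tag{2.6}$$

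The function $B$ behaves as $1/s$ near zero, has a single minimum, and then increases to $1$ (Lemma F.1). The theorem thus describes three stages.

$(i)$ *Merging.* $1\ll t\ll\sqrt{n/d}$. The neurons approach $u$, and the excess risk decays as $t^{-2}$.

$(ii)$ *Rebound.* $t\asymp\sqrt{n/d}$. The cloud of neurons reaches its smallest radius, of order $(d/n)^{1/4}$, and expands again. The test error rises while the train error keeps falling.

$(iii)$ *Plateau.* $\sqrt{n/d}\ll t\le T_n$. The excess risk settles at $(1+\Lambda_m)\tau^2d/(2n)$.

### 2.3 Training on data from a mismatched teacher

The same analysis covers a mismatch as large as the statistical error. Let $\chi$ be bounded and Lipschitz with $\mathbb E[\chi(G)\sigma(G)]=0$, and set

$$\varphi=\sigma+\sqrt{d/n}\;\chi,\qquad \nu=-\frac{\mathbb E[\chi'(G)\sigma'(G)]}{2\tau\sqrt{h_2}} .\tag{2.7}$$

**Theorem 2.** *For the link (2.7), Theorem 1 holds with the following changes. The constant $c_0$ also depends on $\chi$, and $B_\nu$ replaces $B$ in (2.6). The braces in (2.4) and (2.5) become, respectively,*

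$$1+\Lambda_m\big(B_\nu^2-2\nu B_\nu\big)\qquad\text{and}\qquad -1+\Lambda_m\big(B_\nu^2-2(\nu+\psi)B_\nu\big).$$

## 3 Locating the optimal stopping time

Let $t_{\rm opt}$ be any minimizer of $\mathscr R(\theta(t))$ over $[0,T_n]$.

**Theorem 3.** *Consider the setting of Theorem 2.*

*(a) If $\nu>-1$, the equation $B_\nu(s)=\nu+\psi(s)$ has a unique solution $s_\nu>0$, and*

$$t_{\rm opt}=\frac{s_\nu+o_P(1)}{4\tau\sqrt{h_2}}\sqrt{\frac nd},\qquad \mathscr R(\theta(T_n))-\mathscr R(\theta(t_{\rm opt}))=\frac{\tau^2d}{2n}\Big\{\Lambda_m\big(1-\psi(s_\nu)^2\big)+o_P(1)\Big\}.$$

*Here $0<\psi(s_\nu)<1$.*

*(b) If $\nu\le-1$, then $\mathscr R(\theta(T_n))-\mathscr R(\theta(t_{\rm opt}))=o_P(d/n)$.*

For the matched teacher, summing the power series in (2.3) gives $s_0\approx3.258$ and $B(s_0)^2\approx0.354$. Hence

$$t_{\rm opt}\approx\frac{0.815}{\tau\sqrt{h_2}}\sqrt{\frac nd},\qquad \mathscr R(\theta(t_{\rm opt}))-\frac{\tau^2}2\approx\frac{\tau^2d}{2n}\,(1+0.354\,\Lambda_m).$$

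**Remark 3.1.** By a diagonal argument, the theorems apply in the order of limits of [MU25]: first $n,d\to\infty$ with $m$ and $n/d$ fixed, then $m\asymp n/d\to\infty$. In this order $T_n$ exceeds every function of $m$, so $t_{\rm opt}$ is optimal among all the times that DMFT describes.

In particular, the plateau still holds at $t\asymp m$. The order-one rise of the test error reported there in [MU25] is inferred from a Gaussian surrogate, numerically and for polynomial $h$. Under A1 and A2, with $\varphi=\sigma$ and in this order of limits, it does not occur for the network.

## 4 Discussion

**A regime between learning and overfitting (Q1).** The hidden regime is $t\asymp\sqrt{n/d}$. Its mechanism is summarized by the identity

$$B_\nu'=B_\nu\,(\nu+\psi-B_\nu).$$

The term $-B_\nu$ is the restoring force of the population risk, which weakens as the neurons merge. The term $\psi$ is the push of the noise. It grows from $0$ to $1$ as the displacements align with the top eigenvectors of the splitting matrix. Alignment takes time, so the cloud first contracts below its final size.

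The expansion $B(s)=1/s+s/12+O(s^3)$ also suggests a reading of the linearly growing $1/m$ correction found in [MU25]. Inserted in (2.6), the second term is proportional to $td/n$. It catches up with the leading term $1/t$ already at $t\asymp\sqrt{n/d}$.

**When to stop (Q2).** For a matched teacher, the optimal time depends on the activation only through $\mathbb E[\sigma''(G)^2]$. It does not depend on $a_0$ or on the width. On the same data, a network with two neurons and one with many more parameters than samples should be stopped at the same moment.

**The price of width (Q3).** The constant term in (2.4) is the usual least squares rate for $d$ parameters, and comes from the barycenter of the neurons. The rest is the cost of redundancy. It increases with $m$ but saturates, since $\Lambda_m\uparrow4h_2/V$. Optimal stopping removes about $65\%$ of it, whatever the activation and the width.

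Because $h_1>h_0$, we have $V<h_2$. The excess risk of a wide network is therefore more than $2.41$ times the least squares rate at its best moment, and more than $5$ times on the plateau. For $\sigma=\sin$, the two factors are about $3.40$ and $7.79$.

**Limitations.** We use equal initial second-layer weights, a smooth bounded activation, and $n\le d^{1+c_0}$. We prove nothing about times beyond $T_n$, where the symmetry between neurons may break, or about a mismatch of order one.

## Appendix A. Setting

Theorem 1 is the case $\chi=0$ of Theorem 2, so we work with the link (2.7). Put

$$\delta=\sqrt{d/n},\qquad\omega=\tau\sqrt{h_2}\,\delta,\qquad\mu=\frac1m,\qquad\kappa=\frac V2+\frac{h_2\mu}{1-\mu},\qquad P=I-uu^{\sf T}.$$

Thus $s=4\omega t$, $T_n=\sqrt{\log d}/\delta$ and $2\omega^2/\kappa=\tau^2\delta^2\Lambda_m$. By passing to subsequences, we may assume $\mu\to\mu_\infty\in[0,1/2]$.

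The constants $C,c$, and those implicit in $O(\cdot)$, depend only on $(\sigma,\chi,\tau,a_0)$. "With high probability" means with probability tending to one. The empirical average is $\mathbb E_n$, and $X$ is the $n\times d$ data matrix.

Let $\hat\chi(q)=\mathbb E[\chi(G)\sigma(G_q)]$ and $\hat\varphi=h+\delta\hat\chi$. Hermite expansion gives $h\in C^3[-1,1]$ and $\hat\chi\in C^2[-1,1]$, with

$$\hat\chi(1)=0,\qquad\delta\hat\chi'(1)=-2\omega\nu .$$

For a network $f$, set $r_f=\|f-\varphi(\langle u,\cdot\rangle)\|_{L^2}$. For $\|w\|\le1$, set

$$\Psi_f(w)=\mathbb E_n\big[(y-f(x))\sigma(\langle w,x\rangle)\big],\qquad\Xi_f(w)=(\mathbb E_n-\mathbb E)\big[(y-f(x))\sigma(\langle w,x\rangle)\big].$$

The flow (1.2) reads

$$\dot a_i=\Psi_f(w_i),\qquad\dot w_i=a_i(I-w_iw_i^{\sf T})\nabla\Psi_f(w_i).\tag{A.1}$$

It exists for all times, since $|\dot a_i|\le C\widehat{\mathscr R}_n(\theta(0))^{1/2}$. On the unit sphere,

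$$\Psi_f(w)=\hat\varphi(\langle u,w\rangle)-\frac1m\sum_ja_jh(\langle w_j,w\rangle)+\Xi_f(w).\tag{A.2}$$

We describe the mean of the neurons by

$$a=\frac1m\sum_ia_i,\qquad\bar w=\frac1m\sum_iw_i=vu+b\quad(b\perp u),$$

and their spread by

$$z_i=P(w_i-\bar w),\qquad Z=\frac{(z_1,\dots,z_m)}{\sqrt m},\qquad D=\|Z\|_F^2 .$$

Finally, let

$$q=1-\frac D{1-\mu},\qquad\bar h=\mu h_0+(1-\mu)h(q),\qquad\bar a=1+\max\Big\{a_0+1,\frac{4h_0}{h'(0)}\Big\}.$$

We use three classical facts.

**(F1)** [DS01] Let $A$ be an $N\times k$ standard Gaussian matrix with $N\ge k$. With probability at least $1-2e^{-x^2/2}$, its singular values lie within $\sqrt k+x$ of $\sqrt N$.

**(F2)** [BY88] If $k\to\infty$ and $N/k\to\infty$, the spectral distribution of $(A^{\sf T}A-NI)/\sqrt{Nk}$ converges in probability to the semicircle law on $[-2,2]$.

**(F3)** [Led01] Two subsets of $(\mathbb S^{d-1})^m$ at Euclidean distance at least $x$ cannot both have uniform measure above $2e^{-cdx^2}$. The constant $c$ is universal, because this product has Ricci curvature $d-2$.

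## Appendix B. Fluctuations of the empirical risk

### B.1 Uniform estimates

**Lemma B.1.** *Let $\phi:\mathbb R^2\to\mathbb R$ be bounded and Lipschitz, $j\in\{0,1,2\}$, and $K=K_n\ge1$. Let $\zeta$ be independent of $x$, with $|\zeta|\le K$ and $\mathbb E\zeta^2\le C$. For $p=(w',w)$ in the product of two unit balls, define*

$$\mathcal Z(p)=(\mathbb E_n-\mathbb E)\big[\zeta\,\phi(\langle w',x\rangle,\langle w,x\rangle)\,x^{\otimes j}\big],$$

*and let $p_0=(u,u)$. With high probability, for all $p$ and in operator norm,*

$$\|\mathcal Z(p_0)\|\le C\delta(1+K\delta^{3/4}),\qquad\|\mathcal Z(p)-\mathcal Z(p_0)\|\le C\delta\big(\|p-p_0\|^{1/2}+K\delta^{3/4}\big),$$

*where $C$ may also depend on $\phi$.*

*Proof.* Fix $p,p'$ and a unit vector $e$. Let $\Delta\phi(x)$ be the increment of $\phi$ between $p$ and $p'$, and let $Y=\zeta\,\Delta\phi(x)\langle e,x\rangle^j$. We have $|\Delta\phi|\le C$ and $\|\Delta\phi\|_{L^4}\le C\|p-p'\|$. By Cauchy–Schwarz, for $k\ge2$,

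$$\mathbb E|Y|^k\le C\,k!\,(CK)^{k-2}\|p-p'\|^2 .$$

Apply Bernstein's inequality and take a union bound over a $1/4$-net of vectors $e$. With probability at least $1-2\cdot9^de^{-L}$,

$$\|\mathcal Z(p)-\mathcal Z(p')\|\le C\big(\|p-p'\|\sqrt{L/n}+KL/n\big).\tag{B.1}$$

The same argument without increments, and with $L=Cd$, bounds $\mathcal Z(p_0)$.

*Chaining.* Let $I$ be the first index with $2^{3-I}\le\delta^4$. For $1\le i\le I$, take a net $\mathcal N_i\ni p_0$ of mesh $2^{3-i}$ and cardinality at most $e^{Cdi}$. Use (B.1) with $L=C'di$ for all pairs in $\mathcal N_{i-1}\times\mathcal N_i$. Approximate $p$ by $p_0$ as long as the mesh is at least $\|p-p_0\|$, and by its nearest net point afterwards. The links add up to at most

$$C\sum_{i\le I:\ 2^{3-i}<\|p-p_0\|}\big(2^{-i}\sqrt i\,\delta+Ki\delta^2\big)\le C\delta\big(\|p-p_0\|^{1/2}+K\delta^{3/4}\big).$$

*The last increment.* Let $\|p-p'\|\le\delta^4$. On the event $\|X\|\le2\sqrt n$ we have $\sum_l\Delta\phi(x_l)^2\le Cn\delta^8$. So at most $k=Cn\delta^4$ indices satisfy $|\Delta\phi(x_l)|>\delta^2$.

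By (F1) and a union bound, with high probability every submatrix of $X$ with at most $k$ rows has squared norm at most $C(d+k\log(en/k))\le Cd$. Hence

$$\mathbb E_n\big[|\Delta\phi|\,(1+\langle e,x\rangle^2)\big]\le C\delta^2\qquad\text{for all unit }e .$$

The same bound holds under $\mathbb E$. The last increment is therefore at most $CK\delta^2$. ∎

Truncate the noise as $\tilde\varepsilon=\varepsilon\mathbf 1\{|\varepsilon|\le\delta^{-1/4}\}$. Let $\tilde\Xi_f$ be $\Xi_f$ with $\tilde\varepsilon$ in place of $\varepsilon$, and define

$$N(w)=\mathbb E_n[\tilde\varepsilon\,\sigma(\langle w,x\rangle)],\qquad g=P\nabla N(u),\qquad H=P\nabla^2N(u)P .$$

**Corollary B.2.** *With high probability, $\|\nabla^jN(u)\|\le C\delta$ for $j\le2$. Moreover, for all networks with $\max_i|a_i|\le\bar a$, all $\|w\|\le1$ and $j\le2$,*

$$\|\nabla^j\Psi_f(w)\|\le C\big(r_f+\delta+\delta^{7/4}\sqrt{\log d}\big),\tag{B.2}$$

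$$|\Xi_f(w)-\tilde\Xi_f(w)|+\|\nabla\Xi_f(w)-\nabla\tilde\Xi_f(w)\|\le\delta^{10},\tag{B.3}$$

$$\|\nabla^j\tilde\Xi_f(w)-\nabla^jN(u)\|\le C\delta\Big(\|w-u\|+\max_i\|w_i-u\|+|a-1|+\delta\Big)^{1/2}.\tag{B.4}$$

*Proof.* Let $S(w',w)=(\mathbb E_n-\mathbb E)[\sigma(\langle w',x\rangle)\sigma(\langle w,x\rangle)]$. Define $S_\chi(w)$ in the same way, with first factor $\chi(\langle u,x\rangle)$. Then

$$\tilde\Xi_f(w)=N(w)+\delta S_\chi(w)+(1-a)S(u,w)-\frac1m\sum_ia_i\big(S(w_i,w)-S(u,w)\big).$$

Apply Lemma B.1 with $K=\delta^{-1/4}$ to each term. This gives (B.4) and the bound on $\nabla^jN(u)$.

For (B.2), the population part is $O(r_f)$ by Cauchy–Schwarz. For the fluctuation, truncate the noise instead at $K=C\sqrt{\log d}$. With high probability this changes no sample, and Lemma B.1 applies.

The left side of (B.3) is at most $C\,\mathbb E_n[(\varepsilon-\tilde\varepsilon)^2]^{1/2}$ when $\|X\|\le2\sqrt n$. Since $\mathbb E(\varepsilon-\tilde\varepsilon)^2\le Ce^{-c/\sqrt\delta}$, Markov's inequality concludes the proof. ∎

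### B.2 The splitting matrix

**Lemma B.3.** *Both $N(u)$ and $\langle u,\nabla N(u)\rangle$ are $o_P(\delta)$, and*

$$\|g\|^2=(1+o_P(1))\,\tau^2h_1\delta^2,\qquad\|H\|\le(2+o_P(1))\,\omega .$$

*Further, let $Y_0(t)=e^{tH}Z(0)$. For each fixed $S$, uniformly over $s=4\omega t\le S$,*

$$\|Y_0\|_F^2=(1-\mu)M(s)+o_P(1),\qquad\frac{\langle Y_0,HY_0\rangle}{2\omega}=(1-\mu)M'(s)+o_P(1).\tag{B.5}$$

*Proof.* The first two quantities are $O_P(n^{-1/2})=o_P(\delta)$. Now condition on $(\varepsilon_l,\langle u,x_l\rangle)_{l\le n}$. The vectors $\tilde x_l=Px_l$ remain standard Gaussian in $u^\perp$. Thus $g$ is an isotropic Gaussian vector in $u^\perp$, and the law of large numbers gives its norm.

Let $c_l=\tilde\varepsilon_l\,\sigma''(\langle u,x_l\rangle)$ and $\pi_k=\sum_lc_l^k$. Then $\pi_1=O_P(\sqrt n)$ and $\pi_2=(1+o_P(1))\,n\tau^2h_2$. Up to $o_P(\delta)$ in norm, $H$ equals $A/n$, where

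$$A=\sum_{l\le n}c_l(\tilde x_l\tilde x_l^{\sf T}-P).$$

*Comparison with a Wishart matrix.* Put $n'=\lfloor\pi_2/\max_lc_l^2\rfloor$. With high probability, $n'/d\ge c\,\delta^{-3/2}\to\infty$. Define

$$A'=\sqrt{\pi_2/n'}\,\sum_{l\le n'}(\tilde x_l\tilde x_l^{\sf T}-P).$$

The power sums of its weights satisfy $\pi_2'=\pi_2$ and $\pi_k'\ge|\pi_k|$ for $k\ge3$.

The entries of $A$ are centered. By Wick's formula, each of their joint cumulants of order $k\ge2$ is $\pi_k$ times a nonnegative integer. So $\mathbb E({\rm tr}A^p)^j$ is a polynomial in $\pi_2,\pi_3,\dots$ with nonnegative coefficients. Setting $\pi_k=0$ for $k\ge3$ gives the same moment for the GOE matrix $A''$ with matching covariance. Therefore

$$\big|\mathbb E({\rm tr}A^p)^j-\mathbb E({\rm tr}A''^p)^j\big|\le\mathbb E({\rm tr}A'^p)^j-\mathbb E({\rm tr}A''^p)^j.\tag{B.6}$$

Divide the three matrices by $\sqrt{\pi_2d}$. By (F1), $(\mathbb E\|A'\|^p)^{1/p}\le2+o(1)$ whenever $p=o(d)$. Take $j=1$ and an even $p\asymp\log^2d$ in (B.6). This gives $\mathbb E\|A\|^p\le d\,(2+o(1))^p$, and hence the bound on $\|H\|$.

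Next fix $p$ and take $j=1,2$. By Wigner's theorem and (F2), with uniform integrability from (F1), the normalized traces of $A'^p$ and $A''^p$ converge in $L^2$ to the $p$-th semicircle moment. By (B.6), so does the normalized trace of $A^p$.

*Proof of (B.5).* The vectors $z_i(0)$ are bounded, rotationally invariant in $u^\perp$, and independent of $H$. Hence, for each $p$,

$$\langle Z(0),(H/\omega)^pZ(0)\rangle=D(0)\,\frac{{\rm tr}(H/\omega)^p}{d-1}+o_P(1),\qquad D(0)=1-\mu+o_P(1).$$

Expanding $e^{2tH}=e^{sH/(2\omega)}$ in a power series gives (B.5). ∎

From now on we work on high probability events on which these estimates hold, with each $o_P(1)$ replaced by a deterministic $o(1)$.

## Appendix C. Persistence of the symmetry between neurons

For a small constant $c_1>0$, define

$$T^\dagger=T_n\wedge\inf\Big\{t:\ \max_i|a_i(t)|\ge\bar a\ \text{ or }\ \int_0^tr_{f(t')}\,{\rm d}t'\ge c_1\log d\Big\}.$$

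We show in Section E.2 that $T^\dagger=T_n$.

**Lemma C.1.** *There is $c_1>0$ such that, if $c_0<1/20$, the following holds with high probability. For all $t\le T^\dagger$ and $i\ne j$,*

$$|a_i-a|+|\langle u,w_i\rangle-v|+|\langle w_i,w_j\rangle-q|+\big|v^2+\|b\|^2+D-1\big|\le\delta^{10}.\tag{C.1}$$

*Proof.* Fix data satisfying Corollary B.2.

*Stability.* Consider two trajectories $\theta_i=(a_i,w_i)$ and $\theta_i'=(a_i',w_i')$, with networks $f$ and $f'$, at a time before both stopping times. Let $L_f$ be the right side of (B.2).

By (A.1), $\dot\theta_i$ is the projected gradient of $(a,w)\mapsto a\Psi_f(w)$ at $\theta_i$. Taylor's formula and the identity $\langle w_i,w_i-w_i'\rangle=\|w_i-w_i'\|^2/2$ give

$$\langle\dot\theta_i,\theta_i-\theta_i'\rangle\le a_i\Psi_f(w_i)-a_i'\Psi_f(w_i')+CL_f\|\theta_i-\theta_i'\|^2 .$$

Summed over $i$, the first two terms on the right equal $m\,\mathbb E_n[(y-f)(f-f')]$. Adding the same inequality with the trajectories exchanged, we get

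$$\frac12\frac{\rm d}{{\rm d}t}\|\theta-\theta'\|^2\le-m\,\mathbb E_n(f-f')^2+C(L_f+L_{f'})\|\theta-\theta'\|^2 .$$

Since $\delta T_n=\sqrt{\log d}$, we have $\int_0^{T^\dagger}L_f\le C(c_1+o(1))\log d$. Choose $c_1$ small. Then the map $\theta(0)\mapsto\theta(t)$ is $d^{1/8}$-Lipschitz on the set of initializations $\mathcal G_t=\{T^\dagger\ge t\}$.

*Concentration.* For distinct $i,j,k$, let $\Phi$ be one of the quantities

$$a_i-a_j,\qquad\langle u,w_i-w_j\rangle,\qquad\langle w_k,w_i-w_j\rangle,$$

evaluated at time $t$. Exchanging $w_i(0)$ and $w_j(0)$ preserves $\mathcal G_t$ and the law of the initialization, and it changes the sign of $\Phi$.

The two sets $\mathcal G_t\cap\{\pm\Phi\ge d^{-1/4}\}$ thus have equal measure. By the Lipschitz bound, they are at distance at least $cd^{-3/8}$. By (F3), each has measure at most $2\exp(-cd^{1/4})$.

Take a union bound over the $O(m^3)$ choices of $\Phi$ and over a time grid of mesh $1/d$. By (B.2), neurons move at speed $O(\sqrt{\log d})$ before $T^\dagger$. So, with high probability, every $\Phi$ is $O(d^{-1/4})=o(\delta^{10})$ on $[0,T^\dagger]$.

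To conclude, note that $1-\|\bar w\|^2=D+\frac1m\sum_i\langle u,w_i-\bar w\rangle^2$, and that the average of $\langle w_i,w_j\rangle$ over $i\ne j$ is $1-(1-\|\bar w\|^2)/(1-\mu)$. ∎

## Appendix D. Reduced equations

Define

$$\lambda=v\hat\varphi'(v)-a(1-D)h'(q),\qquad\xi=a-1-\frac{h_1}{2h_0}D,\qquad\ell=\frac{\langle Z,HZ\rangle}{2\omega D},$$

with $\ell=0$ if $D=0$. By Lemma B.3, $|\ell|\le1+o(1)$. Errors will be measured by

$$\rho=|a-1|+(1-v)+\|b\|+\delta,\qquad\iota=\rho^{1/4}+\iota_n,$$

where $\iota_n\to0$ dominates the $o(1)$ terms in the first two assertions of Lemma B.3. Before $T^\dagger$ we have $\rho\le C$, $D\le2\rho$ and $\|w_i-u\|^2\le C\rho$.

**Lemma D.1.** *For $t\le T^\dagger$, the following hold, with the error in (D.1) in Frobenius norm:*

$$\dot Z=(H-a\lambda)Z+O\big(\delta\iota\sqrt D+\delta^{10}\big),\tag{D.1}$$

$$\dot D=\big[4\omega(\nu+\ell)-2\kappa D+O(|\xi|+\rho\iota)\big]D+O(\delta^{10}),\tag{D.2}$$

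$$\dot\xi=-h_0\xi+O(\rho\iota),\qquad\dot b=-h_1b+g+O(\rho\iota),\tag{D.3}$$

$$2[\mathscr R(f)-\mathscr R(f_0)]=h_0\xi^2+h_1\|b\|^2+\frac\kappa2D^2-2\omega\nu D+O(\rho^3),\tag{D.4}$$

$$2[\widehat{\mathscr R}_n(f)-\widehat{\mathscr R}_n(f_0)]=2[\mathscr R(f)-\mathscr R(f_0)]-2\langle g,b\rangle-2\omega\ell D+O(\rho^2\iota).\tag{D.5}$$

*Moreover, $r_f\le C\rho$.*

*Proof.* Let $F(w)=(I-ww^{\sf T})\nabla\tilde\Xi_f(w)$. Insert (A.2), (B.3) and (C.1) into (A.1), and note that the projection removes any multiple of $w_i$. This yields

$$\begin{aligned}\dot a_i&=\hat\varphi(v)-a\bar h+\tilde\Xi_f(w_i)+O(\delta^{10}),\\ \dot w_i&=a\big[\hat\varphi'(v)u-ah'(q)\bar w-\lambda w_i+F(w_i)\big]+O(\delta^{10}).\end{aligned}\tag{D.6}$$

**Population terms.** We expand using $v=(1-D-\|b\|^2)^{1/2}+O(\delta^{10})$, which is valid for small $\rho$. When $\rho$ is not small, the expansions hold trivially. We obtain

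$$h(v)=h_0-\frac{h_1}2(D+\|b\|^2)+\frac{h_2-h_1}8D^2+O(\rho^3),\qquad\bar h=h_0-h_1D+\frac{h_2D^2}{2(1-\mu)}+O(\rho^3),$$

and $\delta\hat\chi(v)=\omega\nu D+O(\rho^3)$. Together with the first order expansions of $h'$ and $\hat\chi'$, these give

$$\hat\varphi(v)-a\bar h=-h_0\xi+O(\rho^2),\qquad\lambda=\kappa D-2\omega\nu-h_1\xi+O(\rho^2),\tag{D.7}$$

$$\mathcal E:=h_0-2ah(v)+a^2\bar h=h_0\xi^2+h_1\|b\|^2+\frac\kappa2D^2+O(\rho^3).\tag{D.8}$$

By (C.1), $\|f-f_0\|_{L^2}^2=\mathcal E+O(\delta^{10})$, so $r_f\le C\rho$. Likewise, the left side of (D.4) equals $\mathcal E-2a\delta\hat\chi(v)+O(\delta^{10})$. This proves (D.4).

**Noise terms.** Let $w$ lie in the convex hull of $u,w_1,\dots,w_m$, so that $\|w-u\|\le C\sqrt\rho$. By (B.4) and Lemma B.3,

$$\tilde\Xi_f(w)=O(\delta\iota),\qquad\nabla\tilde\Xi_f(w)=g+O(\delta\iota),\qquad\nabla^2\tilde\Xi_f(w)=\nabla^2N(u)+O(\delta\iota).\tag{D.9}$$

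In particular, $F(w)=g+O(\delta\iota)$. The Jacobian of $F$ is

$$J(w)=(I-ww^{\sf T})\nabla^2\tilde\Xi_f-\langle w,\nabla\tilde\Xi_f\rangle I-w(\nabla\tilde\Xi_f)^{\sf T},$$

so $PJ(w)P=H+O(\delta\iota)$. Since $w_i-w_j=z_i-z_j+O(\delta^{10})$, integrating along the segment gives

$$P\big(F(w_i)-F(w_j)\big)=H(z_i-z_j)+O\big(\delta\iota\|z_i-z_j\|+\delta^{10}\big).$$

Average over $j$, insert the result in (D.6), and use $(a-1)H=O(\delta\iota)$. This proves (D.1).

Equation (D.2) follows from (D.1) and (D.7), and it shows that $\dot D=O(\rho^2)$. Averaging (D.6) over $i$ then gives (D.3).

**Train error.** We have $(y-f)^2-(y-f_0)^2=-[(y-f)+(y-f_0)](f-f_0)$. So the left sides of (D.5) and (D.4) differ by

$$-\sum_{f'\in\{f,f_0\}}\Big[\frac1m\sum_ia_i\,\Xi_{f'}(w_i)-\Xi_{f'}(u)\Big].$$

The estimates (D.9) also hold for $\tilde\Xi_{f_0}$. Expand each bracket to second order around $u$, using (B.3), $\|\bar w-u\|=O(\rho)$ and $w_i-u=z_i+O(\rho)$. Each bracket equals

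$$\langle g,b\rangle+\tfrac12\langle Z,HZ\rangle+O(\delta\iota\rho),$$

which proves (D.5). ∎

## Appendix E. Dynamical regimes: Proof of Theorem 2

### E.1 First dynamical regime: $t=O(1)$

By (D.6), before $T^\dagger$ the triple $(a,v,D)$ solves, up to errors $O(\delta)$, the system

$$\dot a=h(v)-a\bar h,\qquad\dot v=a\big[(1-v^2)h'(v)-aDv\,h'(q)\big],\qquad\dot D=-2a\lambda_0D,\tag{E.1}$$

where $\lambda_0=vh'(v)-a(1-D)h'(q)$. Its initial value converges in probability to $(a_0,0,1-\mu_\infty)$.

**Lemma E.1.** *Let $\mu\in[0,1/2]$. The solution of (E.1) started at $(a_0,0,1-\mu)$ satisfies $D>0$ and $0<a\le\bar a-1$ at all times, and converges to $(1,1,0)$.*

*Proof.* **Invariant region.** Put $\mathsf b^2=1-v^2-D$, which equals $\mu$ at time zero. From (E.1),

$$\frac{\rm d}{{\rm d}t}\mathsf b^2=-2a\big(ah'(q)+\lambda_0\big)\mathsf b^2 .$$

Hence $D>0$ and $\mathsf b^2\ge0$ at all times.

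While $v\ge0$ we have $\dot a\ge-h_0a$, and at $v=0$ we have $\dot v=ah'(0)$. So $a>0$ and $0<v<1$ for $t>0$.

The ratio $\mathsf b^2/D$ starts at $\mu/(1-\mu)$ and has derivative $-2a^2h'(q)\,\mathsf b^2/D$. Also, $v^2-q=\mu D/(1-\mu)-\mathsf b^2$. Whenever the ratio is at least its initial value, we thus have $q\ge v^2\ge0$, and the ratio cannot increase. It follows that $q\le v^2$ at all times.

**A differential inequality.** Let $\bar k(x)=xh'(x)/h(x)$, the mean of $k$ under the weights $s_k^2x^k$. It is at least $1$ and strictly increasing on $(0,1]$. Note that $1-D=\mu+(1-\mu)q\ge v^2$. We claim that

$$(1-D)\,h'(q)\le\bar k(v^2)\,\bar h,\qquad\bar h\ge h'(0)v^2.\tag{E.2}$$

The second bound holds because every term of $\bar h=\sum_ks_k^2\,(\mu+(1-\mu)q^k)$ is nonnegative.

For the first, suppose $q>0$. Then $h(1)\ge h(q)/q$ gives $\bar h\ge(1-D)h(q)/q$, and we use $\bar k(q)\le\bar k(v^2)$.

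If $q\le0$, it suffices to check that $k(1-D)q^{k-1}\le\mu+(1-\mu)q^k$ for each $k$. This is clear for even $k$. For odd $k$, set $p=-q$ and $p_0=\mu/(1-\mu)\in[p,1]$. The inequality then follows from

$$k(p_0-p)p^{k-1}\le p_0^k-p^k\le p_0-p^k .$$

This proves (E.2). Since $D\le1-v^2$ and $v^2h'(q)_+\le\bar k(v^2)\bar h$, we deduce from (E.1) that

$$v\dot v\ge a(1-v^2)\Big[\big(\bar k(v)-\bar k(v^2)\big)h(v)+\bar k(v^2)\,\dot a\Big].\tag{E.3}$$

**Bounds.** Drop the first term in (E.3) and integrate:

$$a^2\le a_0^2+\int_0^v\frac{2x\,{\rm d}x}{(1-x^2)\,\bar k(x^2)}\le a_0^2-\log(1-v^2).$$

Thus $a>a_0+1$ forces $v>1/2$, in which case $\dot a\le h_0-ah'(0)/4$. This proves $a\le\bar a-1$.

Next, $\dot v\ge a(1-v^2)(h'(0)-\bar ah_1v)$ gives $\liminf v>0$. Then $\dot a\ge h(v)-h_0a$ gives $\liminf a>0$.

**Convergence.** Differentiating the function $\mathcal E$ defined in (D.8) gives

$$\dot{\mathcal E}=-2\big[\dot a^2+\dot v^2+a^2(ah'(q)+\lambda_0)^2\,\mathsf b^2+a^2\lambda_0^2D\big].$$

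So $\dot a$ and $\dot v$ are square integrable. They are also uniformly continuous, and therefore tend to zero. By (E.3), $(1-v^2)(\bar k(v)-\bar k(v^2))\to0$, which forces $v\to1$. Then $D\to0$, and $\dot a\to0$ gives $a\to1$. ∎

### E.2 Confinement near the teacher

The variables $\xi$ and $b$ relax at a rate of order one. We measure their distance from equilibrium by

$$\Delta=\frac{|\xi|+\|b-g/h_1\|}{D+\delta}.$$

**Lemma E.2.** *For $c_0$ small enough, there is a fixed $T_0$ such that, with high probability, $T^\dagger=T_n$ and, for all $t\in[T_0,T_n]$,*

$$\rho\le C(D+\delta)\le C\Big(\frac1{1+t-T_0}+\delta\Big),\qquad\Delta+\iota\le\frac C{(1+t-T_0)^{1/4}}+o(1).\tag{E.4}$$

*Proof.* When $v\ge0$ we have $\rho\le C(1+\Delta)(D+\delta)$. By (D.2), $|\dot D|\le C\rho(D+\delta)$. Combine these with (D.3) and $h_1\ge h_0$. Whenever $\iota$ is below a small constant, the right derivative of $\Delta$ satisfies

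$$\dot\Delta\le-\frac{h_0}2\Delta+C\iota.\tag{E.5}$$

For a small constant $\eta$, consider the region

$$\mathcal U=\{v>0,\ \Delta\le\eta,\ D\le\eta^8\}.$$

In $\mathcal U$ and for large $n$, we have $v^2\ge1/2$ and $\iota\le C\eta^2$, and (D.2) gives

$$\dot D\le-\kappa D^2+C\delta^2.\tag{E.6}$$

By (E.5) and (E.6), the trajectory cannot leave $\mathcal U$ before $T^\dagger$.

It remains to show that it enters $\mathcal U$. The solution of (E.1) with $\mu=\mu_\infty$ also satisfies (E.5), by the same computation with $\delta=\iota_n=0$, $g=0$ and $\|b\|=\mathsf b$. By Lemma E.1, it has $D\to0$ and $\iota\to0$, hence $\Delta\to0$. Choose $T_0$ at which it lies in the interior of $\mathcal U$.

By Gronwall's inequality, the true $(a,v,D)$ is within $o(1)$ of this solution on $[0,T_0\wedge T^\dagger]$. On this interval $\max_i|a_i|\le\bar a-1+o(1)$ and $r_f\le C$, so $T^\dagger>T_0$. The limit of $D(T_0)$ is positive, so $\Delta(T_0)$ converges as well. Thus the true trajectory is in $\mathcal U$ at time $T_0$.

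Integrating (E.6) and then (E.5) gives (E.4) on $[T_0,T^\dagger]$, with $C$ independent of $T_0$ and $c_0$. On this interval $\max_i|a_i|\le3/2<\bar a$. Moreover, since $r_f\le C\rho$,

$$\int_0^{T^\dagger}r_f\,{\rm d}t\le C\big(T_0+\log(1+T_n)+\delta T_n\big)\le(Cc_0+o(1))\log d .$$

For $c_0$ small, this is less than $c_1\log d$. Hence $T^\dagger=T_n$. ∎

Set $\beta=\kappa D/(2\omega)$. By (E.4), uniformly on $[t_n,T_n]$ we have $\xi=o(D+\delta)$ and $b=g/h_1+o(D+\delta)$. Lemmas B.3 and D.1 therefore give

$$\begin{aligned}2[\mathscr R(f)-\mathscr R(f_0)]&=\tau^2\delta^2\big\{1+\Lambda_m(\beta^2-2\nu\beta)\big\}+o(\delta^2+t^{-2}),\\ 2[\widehat{\mathscr R}_n(f)-\widehat{\mathscr R}_n(f_0)]&=\tau^2\delta^2\big\{-1+\Lambda_m(\beta^2-2(\nu+\ell)\beta)\big\}+o(\delta^2+t^{-2}),\\ \|w_i-u\|^2&=2\omega\beta/\kappa+o(\delta+t^{-1}).\end{aligned}\tag{E.7}$$

It remains to identify $\beta$ and $\ell$.

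### E.3 Second dynamical regime: $1\ll t=O(\sqrt{n/d})$

Fix $S$ and consider $t\le t_S:=S/(4\omega)$. For large $n$ we have $t_S\le T_n$. In this subsection, constants may depend on $S$ and $T_0$.

**Lower bound on the spread.** On $[0,T_0]$, $D$ is bounded below by a positive constant. Afterwards, as long as $D\ge\delta^2$, (D.2) and (E.4) give

$$\frac{\rm d}{{\rm d}t}\frac1D\le C\Big(1+\frac\delta D\Big).$$

By Gronwall's inequality and continuity, $D\ge c/(1+t)\ge c'\delta$ on $[0,t_S]$.

**Direction of the displacements.** Let $Y(t)=\exp\big(\int_0^ta\lambda\big)Z(t)$. By (D.1) and the lower bound on $D$,

$$\|\dot Y-HY\|_F\le C\delta\iota\,\|Y\|_F .$$

Since $\|H\|t_S\le C$, we have $\|Y\|_F\le C$. Duhamel's formula and (E.4) then give

$$\|Y(t)-e^{tH}Z(0)\|_F\le C\delta\int_0^{t_S}\iota\,{\rm d}t=o(1).$$

The quotient $\ell$ is unchanged when $Z$ is multiplied by a scalar. By (B.5),

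$$\ell=\psi(s)+o(1)\qquad\text{uniformly for }s\le S.\tag{E.8}$$

**Size of the displacements.** Divide (D.2) by $-2\kappa D^2$. Use (E.8) and the bounds $\rho\le CD$ and $1/\beta\le C$. For $t\in[T_0,t_S]$ we get

$$\frac{\rm d}{{\rm d}s}\frac1\beta=1-\frac{\nu+\psi(s)}\beta+O(\Delta+\iota)+o(1).$$

Equivalently,

$$\frac{\rm d}{{\rm d}s}\,\frac{e^{\nu s}M(s)}\beta=e^{\nu s}M(s)\big[1+O(\Delta+\iota)+o(1)\big].$$

Integrate from $4\omega T_0$ to $s=4\omega t$, with $t\ge t_n$. The lower limit and the initial value are both $O(\delta)=o(s)$. By (E.4), the integrated error is also $o(s)$. Hence

$$\beta=(1+o(1))\,B_\nu(s)\qquad\text{uniformly for }t\in[t_n,t_S].\tag{E.9}$$

Since $\delta B_\nu(s)\le C(\delta+1/t)$, equations (E.7)–(E.9) prove Theorem 2 on $[t_n,t_S]$.

### E.4 The plateau: $\sqrt{n/d}\ll t\le T_n$

Let $\beta_\infty=(1+\nu)_+$. By Lemma F.1 below, $B_\nu(S)\to\beta_\infty$ and $\psi(S)\to1$ as $S\to\infty$. Therefore

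$$e(S):=B_\nu(S)^2-2\big(\nu+\psi(S)\big)B_\nu(S)+\beta_\infty^2\longrightarrow0 .$$

Let $t\in[t_S,T_n]$. By (E.4), $\beta$ is bounded on this interval. We claim that

$$(\beta-\beta_\infty)^2-o(1)\ \le\ \beta^2-2(\nu+\ell)\beta+\beta_\infty^2\ \le\ e(S)+o(1).$$

The first inequality uses $\beta\ge0$ and $\ell\le1+o(1)$. The second holds because the train error at time $t$ is at most its value at $t_S$, and both are given by (E.7), with (E.8) and (E.9) at $t_S$.

So, uniformly on $[t_S,T_n]$, $\beta$ is close to $\beta_\infty$ and $\beta^2-2(\nu+\ell)\beta$ is close to $-\beta_\infty^2$. The errors vanish when $n\to\infty$ and then $S\to\infty$. For $s\ge S$, the functions $B_\nu$ and $B_\nu^2-2(\nu+\psi)B_\nu$ are close to the same two values. By (E.7), this completes the proof of Theorem 2. ∎

## Appendix F. Locating the optimal stopping time

**Lemma F.1.** *The function $\psi$ increases strictly from $0$ to $1$. Further, $B_\nu(s)\sim1/s$ as $s\to0$, $B_\nu(s)\to(1+\nu)_+$ as $s\to\infty$, and $B_\nu>\nu$ everywhere.*

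*If $\nu\le-1$, then $B_\nu$ is strictly decreasing. If $\nu>-1$, then $B_\nu=\nu+\psi$ at exactly one point $s_\nu$, and $B_\nu$ is strictly decreasing before $s_\nu$ and strictly increasing after it.*

*Proof.* The function $M$ is the Laplace transform of a centered law without atoms whose support is $[-1,1]$. Hence $\psi(0)=0$, $\psi'>0$, $\psi(\infty)=1$, and $e^{-s}M(s)\to0$.

The behavior of $B_\nu$ at zero is clear from (2.3). Its limit at infinity follows from l'Hôpital's rule if $\nu>-1$, and from $e^{\nu s}M(s)\to0$ otherwise.

Let $E=B_\nu-\nu-\psi$. Then

$$B_\nu'=-B_\nu E,\qquad E'=-B_\nu E-\psi',\qquad E(0+)=+\infty .$$

So $E'<0$ at every zero of $E$, and there is at most one zero. If $\nu\le-1$, then $E>B_\nu>0>\nu$, which settles this case.

Let $\nu>-1$, and suppose $E$ has no zero. Then $B_\nu$ decreases to $1+\nu$, so $E\ge1-\psi$. But

$$\int_0^s(1-\psi)=-\log\big(e^{-s}M(s)\big)\longrightarrow\infty .$$

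This forces $B_\nu\to0$, a contradiction. Hence $s_\nu$ exists, and $\min B_\nu=\nu+\psi(s_\nu)>\nu$. ∎

*Proof of Theorem 3.* Along the solution of (E.1), $\mathcal E$ is nonincreasing. It is also positive, by (D.8) and $D>0$. By Gronwall's inequality, for each fixed $T$,

$$\min_{t\le T}\mathscr R(\theta(t))-\mathscr R(f_0)\longrightarrow\mathcal E(T)/2>0$$

in probability. On the other hand, $\mathscr R(\theta(T_n))-\mathscr R(f_0)\to0$. Hence there is $t_n\to\infty$, with $t_n=o(\sqrt{n/d})$, such that $t_{\rm opt}\ge t_n$ with high probability.

By Theorem 2, uniformly on $[t_n,T_n]$,

$$\frac{2n}{\tau^2d}\big[\mathscr R(\theta(t))-\mathscr R(f_0)\big]=1-\Lambda_m\nu^2+\Lambda_m\big(B_\nu(s)-\nu\big)^2+o_P(1+s^{-2}).$$

Here $\Lambda_m$ is bounded away from $0$ and $\infty$, and $t=T_n$ corresponds to $s\to\infty$. By Lemma F.1, $(B_\nu-\nu)^2\sim s^{-2}$ near zero.

If $\nu>-1$, this function decreases strictly to $\psi(s_\nu)^2$ at $s_\nu$, and then increases strictly to $1$. This gives (a). If $\nu\le-1$, it decreases on all of $(0,\infty)$, which gives (b). ∎
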